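# A Geometric Control Condition for Global Neumann Boundary Control of the Multidimensional Viscous Burgers' Equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scalar viscous Burgers' equation in a smooth bounded domain of $\mathbb R^d$, $d\ge2$, with a Neumann control on an open part $\Gamma$ of the boundary and zero Neumann data elsewhere. The boundary is assumed to have nonzero Gauss curvature wherever it is orthogonal to the convection direction. From each local extreme point of the domain in that direction, called a pole, we draw a ray that moves parallel to the convection and slides along the wall.

If every pole lies in $\Gamma$ or has a ray that presses against $\Gamma$, then all continuous initial states can be steered exactly, in one fixed time, to a given constant state and to the forced steady states near it. If the ray of some pole and all its continuations through critical points miss $\overline\Gamma$, then the minimal time over all controls is exponential in the size of the data, and an arbitrarily weak force can destroy global stabilizability. For convex domains and for planar domains in general position, this gives a necessary and sufficient condition for controls supported in a compact subset of $\Gamma$. In a ball, with $\Gamma$ away from the poles, we find the exact exponent of the minimal time.

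**Keywords:** viscous Burgers' equation, Neumann boundary control, global stabilization, geometric control condition, minimal time

**AMS subject classification:** 35K59, 35Q93, 93B05, 93B52, 93D15

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded connected domain of class $C^\infty$ with outer normal $n$, and let $\Gamma\subset\partial\Omega$ be nonempty and relatively open. We consider the control problem

$$\mathcal N[u]:=u_t-\nu\Delta u+u\,b\cdot\nabla u=f\quad\text{in }\Omega\times(0,T),\tag{1.1}$$

$$\partial_nu=v\ \text{ on }\Gamma,\qquad \partial_nu=0\ \text{ on }\partial\Omega\setminus\Gamma,\tag{1.2}$$

$$u(\cdot,0)=u_0\in C(\overline\Omega).\tag{1.3}$$

Here $\nu>0$, $b$ is a unit vector, $f\in C^\infty(\overline\Omega)$ is a steady force, and $v$ is the control. The convection term $u(\nabla u\cdot\mathbf 1)$ of Kundu and Pani [14] takes this form after rescaling $u$. A constant state $w_d\in\mathbb R$ is fixed throughout.

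Global stabilization by a cubic Neumann feedback goes back to Krstić [13] in one dimension. In two dimensions, Thevenet, Buchot and Raymond [20] obtained local stabilization. Kundu and Pani [14] proved global exponential stabilization of $w_d$ when the feedback acts on the whole boundary, or when the remaining part carries a Dirichlet condition. Fully discrete schemes for this feedback are analyzed in [19]. Uncontrolled Neumann walls appear in [14] only in a numerical experiment (Example 5.3), as do forced steady states (Example 5.4).

Controllability has mostly been studied with Dirichlet conditions. In one dimension, all states can then be steered to zero in a time independent of the data [3], but not in small time [6, 9]. Imanuvilov and Puel [11] gave positive and negative results for particular planar geometries. Djurdjevac and Shirikyan [4] stabilized multidimensional viscous conservation laws with Dirichlet data by a localized force. For inviscid multidimensional laws, Donadello and Perrollaz [5] gave a sufficient geometric condition.

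An uncontrolled Neumann wall changes the problem. Constants of any size satisfy the wall condition, and the convective flux through the wall has no sign in the energy identity. It is therefore natural to ask where the actuator must be placed, whatever control law is used. For $f=0$, we measure its effectiveness by

$$T_\Gamma(M)=\inf\{T:\ \text{every }u_0\text{ with }\|u_0\|_\infty\le M\text{ can be steered to }u(\cdot,T)=w_d\}.$$

We know of no earlier geometric characterization of the sets $\Gamma$ for which this time is bounded. Our standing assumption is the following.

**(H)** The Gauss curvature of $\partial\Omega$ does not vanish at the points where $n=\pm b$.

For a given $\Omega$, this holds for almost every $b$, by Sard's theorem. Think of $b$ as pointing upwards. A *pole* is a local minimum or maximum of the height $b\cdot x$ on $\overline\Omega$. The *ray* of a minimum is the path of a bubble released there: it rises and slides along the ceiling. The ray of a maximum falls and slides along the floor. Precise definitions are in Section 2. Under (H), the contributions of this article are as follows.

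- **Sufficiency.** Suppose that each pole belongs to $\Gamma$ or has a ray that presses against $\Gamma$. For $f=0$, the feedback of [14], with its set point switched twice according to a bound on the data, gives $\|u(t)-w_d\|_\infty\le Ce^{-\gamma t}$ for $t\ge5$, with $C,\gamma$ independent of the data. Moreover $\sup_MT_\Gamma(M)<\infty$, and the forced steady states near $w_d$ are also reached exactly in one fixed time (Theorems 3.1 and 3.2).
- **Necessity.** Suppose that all broken rays of some pole miss $\overline\Gamma$. Then $e^{cM}\le T_\Gamma(M)\le e^{CM}$ for large $M$. There are also forced steady states arbitrarily close to $w_d$ that no control can approach from suitable large data (Theorem 4.1).
- **Characterization.** For convex domains and planar domains in general position, the two statements give an equivalence for controls supported in a compact subset of $\Gamma$ (Theorem 4.2 and Section 5). In a convex domain, an arbitrarily small patch around one pole suffices. In a tilted ellipse, two small arcs containing no pole can suffice. In a disc, the whole circle minus two small arcs around the poles does not.
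- **Sharp exponent.** In the unit ball, if $\Gamma$ is at distance $r_0>0$ from the polar axis, then $\frac\nu M\log T_\Gamma(M)\to1-\sqrt{1-r_0^2}$ (Theorem 5.1).

The condition resembles that of Bardos, Lebeau and Rauch [1] for waves, and the flushing conditions for linear transport with vanishing viscosity [10]. Here the viscosity is fixed, and the geometry comes from the nonlinearity alone.

Several ideas are borrowed. Large boundary values and comparison arguments are used in the one-dimensional return method of [17, 18]. Exponential time scales governed by the depth of a well are familiar from metastability theory [8, 12]. Lemma 2.3 adapts Bony's invariance argument [2], with a weight of the kind used by Lions and Sznitman [16].

Open sets and neighborhoods are relative to $\overline\Omega$, and $\partial'V$ is the relative boundary of $V$. We write $F=\|f\|_\infty$, and $c,C$ are positive constants that may change from line to line.

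Section 2 contains the formulation and the geometric tools. Section 3 proves the positive results and Section 4 the obstructions. Section 5 treats examples, and Section 6 concludes.

## 2 Preliminaries and problem formulation

A *trajectory* is a function $u\in C(\overline\Omega\times[0,T])\cap L^2(0,T;H^1(\Omega))$ that solves (1.1)–(1.2) weakly for some $v\in L^2(\Gamma\times(0,T))$. By parabolic regularity it is of class $C^{2,1}$ on $(\overline\Omega\setminus\overline\Gamma)\times(0,T]$. A *steady state* is a function $\bar u\in C^\infty(\overline\Omega)$ with $\partial_n\bar u=0$ outside $\Gamma$, considered with its force $f=\mathcal N[\bar u]$.

Given $0\le\chi\in C_c^\infty(\Gamma)$, $\chi\not\equiv0$, and a set point $a\in\mathbb R$, we use the feedback

$$\nu\,\partial_nu=-\chi\,g(u-a),\qquad g(s)=\alpha s+\alpha's^3,\quad\alpha>0,\ \alpha'\ge0.\tag{2.1}$$

The law of [14] is of this form, with $\chi=1$ and $a=w_d$. By standard theory [15], the closed loop has a unique global solution, continuous for $t\ge0$ and classical for $t>0$. One first truncates the nonlinear terms and then removes the truncation using the maximum principle

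$$\min\{\min u_0,a\}-Ft\le u\le\max\{\max u_0,a\}+Ft.\tag{2.2}$$

The substitution $(u,b,f,a)\mapsto(-u,-b,-f,-a)$ preserves the problem. Thus every statement below has a *mirror* version. We use comparison in the following form.

**Lemma 2.1.** *Let $V$ be open. Let $u$ be continuous on $\overline V\times[t_0,t_1]$ and a $C^{2,1}$ solution of (1.1) on $V\times(t_0,t_1]$. Let $z$ be continuous with values in $(-\infty,+\infty]$, with $z>u$ at $t=t_0$ and on $\partial'V$. Suppose that at any point of first contact between $z$ and $u$, the function $z$ is differentiable in $t$, has a second order Taylor expansion in $x$, and satisfies $\mathcal N[z]>f$. If the point is on $\partial\Omega$, suppose also that $\partial_nz\ge\partial_nu$ there. Then $z>u$ throughout. The same holds with all inequalities reversed, the value $-\infty$ then being allowed.*

*Proof.* At a first contact, $z-u$ has a spatial minimum and $(z-u)_t\le0$. Its gradient vanishes; on $\partial\Omega$ this uses $\partial_nz\ge\partial_nu$. Its Hessian is then nonnegative on a half-space of directions, hence on all directions. So $\mathcal N[z]\le\mathcal N[u]=f$, a contradiction. ∎

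**Poles and rays.** Put $h(x)=b\cdot x-\max_{y\in\overline\Omega}b\cdot y\le0$. By (H), $h|_{\partial\Omega}$ is a Morse function, with finite critical set $\mathcal C=\{n=\pm b\}$. A *lower pole* is a local minimum of $h$ on $\overline\Omega$, that is, a point with $n=-b$ at which $h|_{\partial\Omega}$ has a local minimum. An *upper pole* is a local maximum of $h$ on $\overline\Omega$.

A *descending ray* is a Lipschitz curve $\gamma$ in $\overline\Omega$ such that, almost everywhere,

$$\gamma'=-b-\ell\,n(\gamma),\qquad\ell\ge0,\qquad\ell=0\ \text{ when }\gamma\in\Omega.\tag{2.3}$$

This is a Skorokhod problem, and it has a global solution from every initial point [16]. At almost every contact time $\gamma'$ is tangent, so $\ell\le1$. Since $\Omega$ is smooth,

$$(y-x)\cdot n(y)\ge-C|x-y|^2\qquad(y\in\partial\Omega,\ x\in\overline\Omega).\tag{2.4}$$

Gronwall's inequality therefore gives forward uniqueness and continuous dependence. The ray *presses* at $x\in\partial\Omega$ if it passes through $x$ and $b\cdot n(x)<0$. *Ascending rays* and their pressing points are defined by replacing $b$ with $-b$.

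A *broken* descending ray from $x$ is the closure of a finite union of descending rays $\gamma_0,\dots,\gamma_j$, $j\ge0$. Here $\gamma_0$ starts at $x$, while for $i\geq1$ the ray $\gamma_i$ is nonconstant, is defined on $\mathbb R$, and satisfies $\gamma_i(-\infty)=\gamma_{i-1}(+\infty)$. Broken ascending rays are defined likewise.

The ray and the broken rays *of a pole* are the ascending ones from a lower pole and the descending ones from an upper pole. Our two conditions are:

**(G)** Every pole either belongs to $\Gamma$ or has a ray that presses at a point of $\Gamma$.

**(N)** There is a pole none of whose broken rays meets $\overline\Gamma$.

Let $\rho\in C^\infty(\overline\Omega)$ be positive in $\Omega$ and equal to $\operatorname{dist}(\cdot,\partial\Omega)$ near $\partial\Omega$. Near the boundary we write $x=\sigma-\rho\,n(\sigma)$ with $\sigma\in\partial\Omega$, and $b_\tau=b-(b\cdot n)n$.

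**Lemma 2.2.** *For each $\delta\in(0,\frac12)$ there is $\Phi\in C^\infty(\overline\Omega)$ such that, with $B=b\cdot\nabla\Phi$:*

1. *$|\Phi-h|\le\delta$ in $\Omega$, and $\Phi=h$, $\partial_n\Phi=0$ on $\partial\Omega$;*
2. *$|\nabla\Phi|^2\le(1+\delta)B$, and $B>0$ outside $\mathcal C$;*
3. *$B\ge c(|\sigma-s|^2+\rho)$ near each $s\in\mathcal C$;*
4. *every lower pole is a strict local minimum of $\Phi$.*

*Proof.* For small $\varepsilon$, take a smooth $\theta$ with $\theta(\rho)=\rho^2$ near $0$, $\theta(\rho)=\rho$ for $\rho\ge\varepsilon$, and $0<\theta'\le1+\varepsilon$ for $\rho>0$. Set $\Phi=h(\sigma)-\theta(\rho)\,b\cdot n(\sigma)$ for $\rho\le\varepsilon$, and $\Phi=h$ elsewhere. If $Dn$ is the shape operator, then for $\rho\le\varepsilon$

$$\nabla\Phi=(I-\rho Dn)^{-1}(I-\theta Dn)\,b_\tau+\theta'\,(b\cdot n)\,n.$$

Hence

$$B=(1+O(\varepsilon))|b_\tau|^2+\theta'(b\cdot n)^2,\qquad|\nabla\Phi|^2=(1+O(\varepsilon))|b_\tau|^2+\theta'^2(b\cdot n)^2.$$

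By (H), $|b_\tau|\ge c|\sigma-s|$ near $s\in\mathcal C$. Near a lower pole, $\Phi=h(\sigma)+\rho^2|b\cdot n|$. All four claims follow. ∎

Except in Section 5, one may take $\delta=\frac14$. Along a descending ray,

$$\tfrac d{dt}\Phi(\gamma)=-B(\gamma).\tag{2.5}$$

So every ray converges to a point of $\mathcal C$ as $t\to+\infty$, and also as $t\to-\infty$ if it is defined there. By continuous dependence, the ray starting at the forward limit is constant.

The next lemma turns local barriers into statements about rays. Let $Z\subset\overline\Omega$ be closed. A *cap* at $x\in Z$ is an open neighborhood $D$ of $x$ together with $\psi\in C^\infty(\overline D)$ such that

$$\psi>0\text{ in }D,\quad b\cdot\nabla\psi<0\text{ on }\overline D,\quad\partial_n\psi\le0\text{ on }\overline D\cap\partial\Omega,\quad\partial'D\subset\{\psi=0\}\cup E,\tag{2.6}$$

where $E$ is compact and disjoint from $Z$.

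**Lemma 2.3.** *Let $U$ be open, and suppose that no point of $Z\cap U$ has a cap with $\overline D\subset U$. Then a descending ray starting in $Z\cap U$ stays in $Z$ as long as it stays in $U$.*

*Proof.* Let $W(x,y)=e^{-K(\rho(x)+\rho(y))}|x-y|^2$. By (2.4), for large $K$ and $x\ne y$, we have $n(x)\cdot\nabla_xW>0$ if $x\in\partial\Omega$, and $n(y)\cdot\nabla_yW>0$ if $y\in\partial\Omega$. Also $|(\nabla_x+\nabla_y)W|\le CW$.

Suppose $\gamma(t_0)\in Z\cap U$, and consider the Lipschitz function $r(t)=\min_{x\in Z}W(x,\gamma(t))$. For $t$ near $t_0$, every minimizer $x$ lies in $U$. If $r(t)>0$, then

$$\varphi=-W(\cdot,\gamma(t))-|\cdot-x|^4$$

has a strict maximum over $Z$ at $x$, and $\partial_n\varphi(x)<0$ if $x\in\partial\Omega$.

If $b\cdot\nabla\varphi(x)<0$, we obtain a cap. Indeed, take $\psi=\varphi-\varphi(x)+\varepsilon$, $D=B_\varrho(x)\cap\{\psi>0\}$ and $E=\partial B_\varrho(x)\cap\{\psi\ge0\}$, with first $\varrho$ and then $\varepsilon$ small. Since caps are excluded, $b\cdot\nabla_xW\le0$. At almost every such $t$,

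$$r'=\nabla_yW\cdot\gamma'\le-b\cdot\nabla_yW\le-b\cdot(\nabla_x+\nabla_y)W\le Cr.$$

Thus $r=0$ just after $t_0$. Since $Z$ is closed, the lemma follows. ∎

## 3 Stabilization results

We first show that a large set point is felt at every point whose descending ray presses against the actuator.

**Lemma 3.1.** *Let $F\le1$. Suppose that the descending ray from $x$ presses at a point where $\chi>0$. Then $x$ has a neighborhood $V$ with the following property. For all $M,L\ge0$ and $\tau\in(0,1]$, there is $A\ge0$ such that every closed-loop solution with $a\ge A$ and $u_0\ge-M$ satisfies $u\ge L$ on $V\times[\tau,2]$. Neither $V$ nor $A$ depends on $f$.*

*Proof.* Let $O$ be the open set of points that have such a neighborhood, and let $Z=\overline\Omega\setminus O$.

Suppose that $x\in Z$ has a cap $(D,\psi)$. Fix $t_1\in[\tau,2]$, put $k=2\max\psi/\tau$, and consider on $\overline D\times[t_1-\frac\tau2,t_1]$ the function

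$$z=e^{\lambda(\psi-k(t_1-t))}-M-3-2t.$$

Since $z\ge-M-7$ and $b\cdot\nabla\psi<0$ on $\overline D$, for all large $\lambda$ we have

$$\mathcal N[z]=-2+\lambda e^{\lambda(\psi-k(t_1-t))}\big(k+z\,b\cdot\nabla\psi-\nu\Delta\psi-\nu\lambda|\nabla\psi|^2\big)<f.$$

By (2.2), $u\ge-M-2$. So $z<u$ at time $t_1-\frac\tau2$ and where $\psi=0$.

With $\lambda$ fixed, take $a\ge\max z$ so large that $z<u$ on $E$. This is possible, uniformly in $t_1$, because $E$ is a compact subset of $O$. At a boundary contact, $\partial_nu\ge0\ge\partial_nz$. Lemma 2.1 gives $u(\cdot,t_1)\ge e^{\lambda\psi}-M-7$ in $D$. For large $\lambda$, this exceeds $L$ on the fixed neighborhood $D\cap\{\psi>\psi(x)/2\}$. Hence $x\in O$, a contradiction. By Lemma 2.3, descending rays starting in $Z$ remain in $Z$.

It remains to show that a boundary point $x$ with $\chi(x)>0$ and $b\cdot n(x)<0$ lies in $O$. Repeat the comparison with $\psi=\varepsilon-\rho-|\cdot-x|^2$, $D=\{\psi>0\}$ and $E=\emptyset$. For small $\varepsilon$ we have $b\cdot\nabla\psi<0$ on $\overline D$, and $\chi\ge c$ on $\overline D\cap\partial\Omega$. At a boundary contact, the required inequality $\nu\partial_nz\le\chi g(a-z)=\nu\partial_nu$ now holds because $a$ is large. ∎

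The second lemma says that an upper bound near the lower poles spreads to the whole domain in unit time, whatever the initial state.

**Lemma 3.2.** *Let $F\le1$, and let $V$ be an open set containing every lower pole at which $\chi$ vanishes. There is a constant $C_V$, independent of $u_0$, $a$, $f$ and $L$, with the following property. If $L\ge\max\{a,0\}$ and a closed-loop solution satisfies $u\le L$ on $V\times[0,1]$, then $u(\cdot,1)\le L+C_V$.*

*Proof.* Near each $s\in\mathcal C$ define a function $\omega_s$ as follows.

- If $n(s)=b$, let $\omega_s=-\rho$.
- If $s$ is a lower pole, let $\omega_s=\rho$ when $\chi(s)>0$, and $\omega_s=0$ otherwise.
- If $n(s)=-b$ and $s$ is not a pole, call $s$ a *saddle*. In coordinates $y(\sigma)$ given by orthogonal projection on the tangent plane, $h(\sigma)=h(s)+\frac12\sum k_iy_i^2+O(|y|^3)$, with $k_1<0$. Let $\omega_s=-|y_1|^{3/2}$.

When $\omega_s=\pm\rho$, we have $b\cdot\nabla\omega_s(s)=1$. At a saddle, $b\cdot\nabla y_1=k_1y_1+O(|y|^2+\rho)$, so

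$$b\cdot\nabla\omega_s=\tfrac32|k_1||y_1|^{3/2}+O(|y|^2+\rho).$$

Take cutoffs $0\le\zeta_s\le1$ with small disjoint supports, equal to $1$ near $s$, and with $\partial_n\zeta_s=0$. Set

$$\Psi=\Phi+C_0+\varepsilon\sum_s\zeta_s\omega_s,$$

with $C_0$ chosen so that $\Psi\ge1$. By Lemma 2.2, for a small fixed $\varepsilon$ the following hold.

- On $\partial\Omega$, $\nu\partial_n\Psi\ge-\alpha\chi$.
- Wherever $\Psi$ has a second order expansion, $-\Delta\Psi\ge-C$.
- In a neighborhood of each saddle, $b\cdot\nabla\Psi\ge c|y_1|^{3/2}$ and $-\Delta\Psi\ge c|y_1|^{-1/2}-C$ for $y_1\neq0$.
- Outside $V$ and these neighborhoods, $b\cdot\nabla\Psi\ge c$.

Considering separately $|y_1|\ge m^{-1/2}$ and $|y_1|<m^{-1/2}$ gives $m^2|y_1|^{3/2}+m|y_1|^{-1/2}\ge m^{5/4}$. Hence, outside $V$ and wherever $\Psi$ has a second order expansion,

$$m^2\,b\cdot\nabla\Psi-\nu m\Delta\Psi\ge cm^{5/4}-Cm\qquad(m\ge1).\tag{3.1}$$

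Let $m(t)=m_0t^{-4}$ and $z=L+2t+m\Psi$ for $0<t\le1$, so that $z=+\infty$ at $t=0$. A first contact with $u$ cannot lie in $V$. Nor can it be a point near a saddle with $y_1=0$ and $\zeta_s>0$, because the term $-|y_1|^{3/2}$ prevents $z-u$ from having a minimum along the $y_1$-line. At all other points $\Psi$ has a second order expansion. Since $z\ge m$, (3.1) gives

$$\mathcal N[z]\ge2+cm^{5/4}-C(m+|m'|)\ge2+\big(c-5Cm_0^{-1/4}\big)m^{5/4}>f$$

for large $m_0$. At a boundary contact, $z-a\ge m$, so $\nu\partial_nu\le-\alpha\chi m\le\nu\partial_nz$. Lemma 2.1 gives $u(\cdot,1)<L+2+m_0\Psi$. ∎

We next show that large values enter a neighborhood of a critical point only slowly from above. A *well* consists of a point $s\in\mathcal C$, an open neighborhood $V$ with $\overline V\cap\mathcal C=\{s\}$, and a number $H_0>0$. Put

$$\xi=\Phi-\Phi(s)-H_0,\quad V_0=V\cap\{\xi<-(1-\delta)H_0\},\quad\kappa=\frac{1-\delta}\nu,\quad\beta=\frac{(1-2\delta)H_0}\nu.$$

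Then $V_0$ is a neighborhood of $s$. With $\beta'=(1-\delta)^2H_0/\nu>\beta$, Lemma 2.2 gives

$$B-\nu\kappa|\nabla\Phi|^2\ge\delta^2B,\qquad|\nabla\Phi|\ge B\ge c\ \text{ on }\overline V\setminus V_0,\qquad\kappa\xi\le-\beta'\ \text{ on }V_0.\tag{3.2}$$

The well is *closed* if $\xi\ge0$ on $\partial'V$. Every lower pole has arbitrarily small closed wells. A function $u$ is an *insulated solution* in $V$ if it is continuous on $\overline V\times[0,T]$, is a $C^{2,1}$ solution of (1.1) on $V\times(0,T]$, and satisfies $\partial_nu=0$ on $V\cap\partial\Omega$.

**Lemma 3.3.** *For each well there is $N_0$ with the following property. Let $N\ge N_0$, $T\le e^{\beta N}$ and $f\le F_0$, where $F_0\ge0$. If an insulated solution satisfies $u\le N$ at $t=0$ and on $\partial'V\cap\{\xi<0\}$, then $u\le N+F_0t+2$ on $V_0\times[0,T]$.*

*Proof.* For $\xi<0$ let $G(\xi)=2N/(e^{-\kappa N\xi}-1)$. Then $G'=\kappa G(N+G/2)$, $G''=\kappa(N+G)G'$ and $G(0^-)=+\infty$. On $V\cap\{\xi<0\}$, the function $z=N+F_0t+te^{-\beta N}+G(\xi)$ satisfies $\partial_nz=0$ and

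$$\begin{aligned}\mathcal N[z]-F_0&\ge e^{-\beta N}+G'\big[(N+G)(B-\nu\kappa|\nabla\Phi|^2)-\nu\Delta\Phi\big]\\&\ge e^{-\beta N}+G'\,[\delta^2NB-C].\end{aligned}$$

Outside $V_0$ the last bracket is positive for large $N$. In $V_0$ we have $G+G'\le CN^2e^{-\beta'N}=o(e^{-\beta N})$. Thus $\mathcal N[z]>f$, and Lemma 2.1 gives the claim. ∎

The last stage of the feedback uses a weighted Lyapunov functional, for which the convective term cancels exactly.

**Lemma 3.4.** *Let $u$ be a closed-loop solution, let $k\ge a$, and put $w=(u-k)_+$, $\mu=e^{-kh/\nu}$ and $h_0=-\min h$. Suppose that on $(0,T]$ we have $w\le R$ and, for some $\lambda>0$,*

$$Q_k(w):=\nu\int_\Omega|\nabla w|^2\mu+\alpha\int_{\partial\Omega}\chi w^2\mu\ \ge\ \lambda\int_\Omega w^2\mu.\tag{3.3}$$

*Then, for $1\le t\le T$ and with $C=C(\Omega,\nu)$,*

$$\|w(t)\|_\infty\le Ce^{C(|k|+R)}\Big[\exp\big(-\lambda e^{-Rh_0/\nu}(t-1)\big)+F+\sqrt{F/\lambda}\Big].\tag{3.4}$$

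By Friedrichs' inequality, (3.3) always holds with some $\lambda>0$ that depends on $k$ and $\chi$ but not on $u$.

*Proof.* Define

$$\mathcal E(t)=\int_\Omega\int_k^{u}(s-k)_+e^{-sh/\nu}\,ds\,dx,\qquad P=we^{-uh/\nu}.$$

Then

$$\nabla P=(1-wh/\nu)e^{-uh/\nu}\nabla w-\nu^{-1}uP\,b.$$

Multiply (1.1) by $P$ and integrate by parts. The last term of $\nabla P$ cancels the convective term, leaving

$$\mathcal E'+\nu\int_\Omega(1-wh/\nu)e^{-uh/\nu}|\nabla w|^2+\int_{\partial\Omega}\chi g(u-a)P=\int_\Omega fP.$$

Put $\vartheta=e^{Rh_0/\nu}$. Since $h\le0$, we have $\frac12\int w^2\mu\le\mathcal E\le\frac\vartheta2\int w^2\mu$, and

$$\mathcal E'\le-Q_k(w)+FR\vartheta\int_\Omega\mu\le-\frac{2\lambda}\vartheta\mathcal E+FR\vartheta\int_\Omega\mu.$$

It follows that

$$\|w(t)\|_{L^2}^2\le|\Omega|e^{|k|h_0/\nu}\big(\vartheta R^2e^{-2\lambda t/\vartheta}+FR\vartheta^2/\lambda\big).$$

Finally, $w$ is a Neumann subsolution of a linear equation with drift bounded by $|k|+R$ and source bounded by $F$. Moser's estimate gives

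$$\|w(t)\|_\infty\le C(1+|k|+R)^C\Big(\sup_{[t-1,t]}\|w\|_{L^2}+F\Big),$$

and (3.4) follows. ∎

**Theorem 3.1.** *Assume (H) and (G). There are a profile $\chi\in C_c^\infty(\Gamma)$ and constants $R_0,C,\gamma>0$ with the following property. For every $M$ there are $A_1,A_2\ge0$ such that, for $\|u_0\|_\infty\le M$ and $F\le1$, the feedback (2.1) with*

$$a=-A_1\ \text{ on }[0,2),\qquad a=A_2\ \text{ on }[2,4),\qquad a=w_d\ \text{ on }[4,\infty)$$

*gives $\|u(5)\|_\infty\le R_0$. If $f=0$, then also*

$$\|u(t)-w_d\|_\infty\le Ce^{-\gamma t}\qquad(t\ge5).$$

*Proof.* Choose $\chi$ positive at every pole in $\Gamma$, and at one pressing point in $\Gamma$ of the ray of each remaining pole. The poles outside $\Gamma$ lie outside $\operatorname{supp}\chi$. The constants $C_i$ and the neighborhoods below do not depend on $M$.

*First stage.* By the mirror of Lemma 3.1, for large $A_1$ we have $u\le0$ during $[1,2]$ on a neighborhood of the lower poles outside $\Gamma$. Lemma 3.2 gives $u(2)\le C_1$. Also $u(2)\ge-\max\{M,A_1\}-2$.

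*Second stage.* By Lemma 3.1, for large $A_2$ we have $u\ge0$ during $[3,4]$ on a neighborhood of the upper poles outside $\Gamma$. The mirror of Lemma 3.2 gives $u(4)\ge-C_2$.

*Third stage.* The second stage may have created very large positive values, but not near the lower poles outside $\Gamma$. Indeed, take at each such pole a closed well disjoint from $\operatorname{supp}\chi$. Since $u(2)\le C_1$, Lemma 3.3 gives $u\le C_3$ on $V_0\times[2,5]$. Lemma 3.2 on $[4,5]$, with $L=\max\{C_3,|w_d|\}$, gives $u(5)\le C_4$. By (2.2), $u(5)\ge-\max\{C_2,|w_d|\}-1$. This defines $R_0$.

For $f=0$, the decay follows from (2.2), Lemma 3.4 with $k=w_d$ and $R=R_0+|w_d|$, and its mirror. ∎

To reach the target exactly, we use the following theorem of Fernández-Cara, González-Burgos, Guerrero and Puel [7]. Let $\widetilde\Omega$ be a smooth bounded domain, let $\omega\subset\widetilde\Omega$ be a nonempty open set, and let $X,q$ be bounded measurable coefficients. For each $y_0\in L^2(\widetilde\Omega)$, there is a control $j$ such that the solution of

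$$y_t-\nu\Delta y+X\cdot\nabla y+qy=j\mathbf 1_\omega,\qquad\partial_ny=0,\qquad y(0)=y_0\tag{3.5}$$

satisfies $y(1)=0$. Moreover $\|j\|_{L^2}\le C\|y_0\|_{L^2}$, where $C$ depends on $X$ and $q$ only through bounds on their $L^\infty$ norms. The next lemma is the usual fixed point consequence.

**Lemma 3.5.** *For any $\Gamma$ there is $\varepsilon_0>0$ with the following property. If $\bar u$ is a steady state with $\|\bar u-w_d\|_{C^2}\le1$, then every Lipschitz $u_0$ with $\|u_0-\bar u\|_\infty\le\varepsilon_0$ can be steered to $\bar u$ in time $1$.*

*Proof.* Push a compact piece of $\Gamma$ slightly outwards to obtain a smooth domain $\widetilde\Omega\supset\Omega$. Take a ball $\omega\Subset\widetilde\Omega\setminus\overline\Omega$. Extend $y_0=u_0-\bar u$ to a Lipschitz function with the same supremum norm.

Let $\mathcal K=\{z\in L^2(\Omega\times(0,1)):|z|\le1\}$. For $z\in\mathcal K$, consider (3.5) with $X=\mathbf 1_\Omega(\bar u+z)b$ and $q=\mathbf 1_\Omega\,b\cdot\nabla\bar u$. Let $\Lambda(z)$ be the set of restrictions to $\Omega$ of solutions with $y(1)=0$ and $\|j\|_{L^2}\le C\|y_0\|_{L^2}$. This set is nonempty and convex.

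Since $\overline\omega\cap\overline\Omega=\emptyset$, the energy estimate and local parabolic estimates show that such $y$ are continuous on $\overline\Omega\times[0,1]$, with $|y|\le C\varepsilon_0$ there. So $\Lambda(z)\subset\mathcal K$ for small $\varepsilon_0$. The range of $\Lambda$ is relatively compact by the Aubin–Lions lemma. Its graph is closed, because in the product $z\nabla y$ one factor converges strongly and the other weakly.

Kakutani's theorem gives a fixed point. Then $u=\bar u+y$ solves (1.1). Since $y\in L^2(0,1;H^2(\widetilde\Omega))$, the normal derivative of $u$ is in $L^2$, and it vanishes outside $\Gamma$. ∎

**Theorem 3.2.** *Assume (H) and (G). There are $T_0,\delta_0>0$ such that, for every steady state $\bar u$ with $\|\bar u-w_d\|_{C^2}\le\delta_0$, every $u_0\in C(\overline\Omega)$ can be steered to $u(\cdot,T_0)=\bar u$. In particular, $\sup_MT_\Gamma(M)\le T_0$.*

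*Proof.* We have $F\le C\delta_0$. Use the feedback of Theorem 3.1 up to time $5+T_1$. If $F\le\min\{1,1/T_1\}$, then $|u-w_d|\le R_0+|w_d|+1$ on $[5,5+T_1]$. Lemma 3.4 and its mirror give

$$\|u(5+T_1)-\bar u\|_\infty\le C\big(e^{-cT_1}+\sqrt{\delta_0}\big),$$

with $c,C$ independent of $T_1$, $\delta_0$ and $u_0$. Choose $T_1$ large and then $\delta_0$ small, and apply Lemma 3.5. ∎

**Remark 3.1.** Let $f=0$ and let $\Gamma$ be arbitrary. Lemma 3.4 with $k=a=w_d$ and $R=M+|w_d|$, its mirror, and Lemma 3.5 give $T_\Gamma(M)\le e^{CM}$ for $M\ge1$.

## 4 Lower bounds for arbitrary controls

Nothing is assumed in this section about the form or the size of the control. We first show that a control has only a logarithmic effect at points whose broken rays miss $\overline\Gamma$.

**Lemma 4.1.** *Suppose that no broken descending ray from $x$ meets $\overline\Gamma$. Then there are a neighborhood of $x$ and a constant $C$ such that every trajectory with $f\le0$ and $u_0\le0$ satisfies $u\le C\log(e+t)$ on that neighborhood.*

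*Proof.* Let $U=\overline\Omega\setminus\overline\Gamma$. Let $O$ be the open set of points of $U$ at which the conclusion holds, and put $Z=\overline\Omega\setminus O$. We show that from every point of $Z$ some broken descending ray meets $\overline\Gamma$.

*Step 1: rays stay in $Z$ while they stay in $U$.* Suppose that $x\in Z\cap U$ has a cap with $\overline D\subset U$. By compactness, $u\le C_0\log(e+t)$ on $E$ for all the trajectories considered. The function $z=C_0\log(e+t)+C_1/\psi$ satisfies $\partial_nz\ge0$ and

$$\mathcal N[z]\ge(cC_1^2-CC_1)\psi^{-3}>0$$

for large $C_1$. So $u<z$ in $D$, and $x\in O$, a contradiction. Lemma 2.3 now gives the claim.

*Step 2: no $s\in\mathcal C\cap Z\cap U$ is a strict local minimum of $\Phi|_Z$.* Otherwise there is a well at $s$ with $\overline V\subset U$ and $\xi>0$ on $Z\cap\partial'V$. The compact set $\partial'V\cap\{\xi\le0\}$ lies in $O$, so $u\le C_0\log(e+t)$ there. Apply Lemma 3.3 on $[0,t]$ with $F_0=0$ and

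$$N=\max\{C_0,N_0,\beta^{-1}\}\log(e+t).$$

This gives $u(\cdot,t)\le N+2$ on $V_0$. Hence $s\in O$, a contradiction.

*Step 3: construction of the broken ray.* Consider a ray starting in $Z$ whose closure misses $\overline\Gamma$. By Step 1, it converges to a point $s\in\mathcal C\cap Z\cap U$, and the ray from $s$ is constant. By Step 2, there are $x_j\in Z\setminus\{s\}$ with $x_j\to s$ and $\Phi(x_j)\le\Phi(s)$.

Fix a closed ball about $s$ that meets neither $\overline\Gamma$ nor $\mathcal C\setminus\{s\}$. By (2.5), the ray $\gamma_j$ from $x_j$ does not converge to $s$. It therefore reaches the boundary of the ball at a first time $t_j$, and it stays in $Z$ until then. By continuous dependence, $t_j\to\infty$.

A subsequence of $\gamma_j(t_j+\cdot)$ converges locally uniformly to a ray $\gamma$ defined on $\mathbb R$. For $t\le0$, this ray lies in $Z$ and in the ball, so $\gamma(-\infty)=s$. It is nonconstant, since $\gamma(0)\neq s$. Either its closure meets $\overline\Gamma$, or it converges to $s'\in\mathcal C\cap Z\cap U$ with $\Phi(s')<\Phi(s)$, and we repeat the construction. Since $\mathcal C$ is finite, the process ends at $\overline\Gamma$. ∎

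Next we show that a large positive value persists in a closed well, unless comparably large negative values enter it.

**Lemma 4.2.** *For each closed well there are $\eta\in(0,1)$ and $m_0$ with the following property. Let $m\in C^1[0,T]$ satisfy $m\ge m_0$, $|m'|\le1$ and $m'+e^{-\beta m}\le\inf_Vf$. If an insulated solution satisfies $u(\cdot,0)\ge m(0)$ and $u\ge-\eta m$ on $\overline V\times[0,T]$, then $u\ge m-1$ on $V_0\times[0,T]$.*

*Proof.* Put

$$S=\frac1{1+\frac\eta2e^{-\kappa m\xi}},\qquad z=m\big(1-(1+2\eta)S\big),\qquad J=(1+2\eta)\kappa m^2S(1-S).$$

Then $\nabla z=-J\nabla\Phi$, so $\partial_nz=0$. Initially $z<m\le u$. On $\partial'V$ we have $\xi\ge0$, so $(1+2\eta)S>1+\eta$ and $z<-\eta m\le u$.

At a contact point, $z\ge-\eta m$, so $1-S\ge\eta/3$. Differentiating in $t$ then gives $z_t\le m'+C_\eta J$. Using $z\ge m(1-S)-2\eta m$ and (3.2), we obtain

$$\begin{aligned}\mathcal N[z]&\le m'+J\big[-zB+\nu\kappa m(1-2S)|\nabla\Phi|^2+C_\eta\big]\\&\le m'+J\Big[-m\big((1-S)\delta^2B+S\nu\kappa|\nabla\Phi|^2-2\eta B\big)+C_\eta\Big].\end{aligned}$$

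Outside $V_0$, the quantity $(1-S)\delta^2B+S\nu\kappa|\nabla\Phi|^2$ has a positive lower bound independent of $S$. Choose $\eta$ small and then $m_0$ large, so that the bracket is negative there. In $V_0$ the bracket is at most $C_\eta m$, and $S\le2\eta^{-1}e^{-\beta'm}$. In both cases $\mathcal N[z]<m'+e^{-\beta m}\le f$ for large $m_0$. Lemma 2.1 gives $u>z$, and $z\ge m-1$ on $V_0$. ∎

**Theorem 4.1.** *Assume (H), and assume that (N) holds at a lower pole $p$.*

1. *There is $c>0$ such that, for large $M$, every trajectory with $f=0$ and $u_0\ge M$ satisfies $u(p,t)\ge M-2$ for $t\le e^{cM}$. Hence $e^{cM}\le T_\Gamma(M)\le e^{CM}$ for large $M$.*
2. *If $f\ge0$ and $f(p)>0$, there is $c>0$ such that, for large $M$, every trajectory with $u_0\ge M$ satisfies $u(p,t)\ge M-1+ct$ for all $t$.*
3. *There are steady states arbitrarily $C^2$-close to $w_d$ whose force satisfies the assumption of 2. For such a state and large $M$, no trajectory with $u_0\ge M$ comes within $L^\infty$ distance $1$ of it.*

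*If (N) holds at an upper pole, the mirror statements hold.*

*Proof.* By the mirror of Lemma 4.1, there is a closed well at $p$, disjoint from $\overline\Gamma$, such that $u\ge-C\log(e+t)$ on $\overline V$ for all trajectories with $f\ge0$ and $u_0\ge0$.

For 1, take

$$m(t)=M-te^{-\beta(M-1)},\qquad0\le t\le e^{\beta(M-1)}.\tag{4.1}$$

Then $m\ge M-1$ and $m'+e^{-\beta m}\le0$. If $c$ is small and $M$ is large, then $C\log(e+t)\le\eta(M-1)$ for $t\le e^{cM}$. Lemma 4.2 applies. The upper bound on $T_\Gamma$ is Remark 3.1.

For 2, shrink the well so that $f\ge2c$ on $V$, where $0<c\le1$, and take $m=M+ct$. For large $M$, the hypotheses of Lemma 4.2 hold for all $t$.

For 3, fix any profile $\chi$ and solve

$$-\nu\Delta\varphi+w_d\,b\cdot\nabla\varphi=1\ \text{ in }\Omega,\qquad\partial_n\varphi+\chi\varphi=0\ \text{ on }\partial\Omega.$$

This is possible by the maximum principle and the Fredholm alternative. Then $\bar u=w_d+\varepsilon\varphi$ is a steady state with force $\varepsilon+\varepsilon^2\varphi\,b\cdot\nabla\varphi$, which is positive for small $\varepsilon>0$. ∎

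Let $\mathcal R(p)$ be the closure of the ray of a pole $p$. Call $(\Omega,b)$ *regular* if, for each pole $p$, this ray converges to a pole, and every point of $\mathcal R(p)\cap\partial\Omega$ other than $p$ lies in the closure of its set of pressing points. This property does not involve $\Gamma$.

**Theorem 4.2.** *Assume (H), and let $(\Omega,b)$ be regular. The following are equivalent, where $\Gamma'$ denotes a nonempty open subset of $\partial\Omega$ with closure in $\Gamma$.*

1. *$\Gamma$ meets $\mathcal R(p)$ for every pole $p$.*
2. *For some $\Gamma'$, $\sup_MT_{\Gamma'}(M)<\infty$.*
3. *For some $\Gamma'$, $T_{\Gamma'}(M)\le e^{o(M)}$ as $M\to\infty$.*
4. *For some $\Gamma'$, in the problem controlled on $\Gamma'$, every steady state sufficiently $C^2$-close to $w_d$ can be approached within $L^\infty$ distance $1$ from every initial state, with no restriction on the time.*

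*Proof.* If 1 holds, then (G) holds by regularity, because $\Gamma$ is open. There are finitely many poles, so (G) holds for some $\Gamma'$. Theorem 3.2 gives 2, 3 and 4.

Suppose instead that $\Gamma\cap\mathcal R(p)=\emptyset$, say for an upper pole $p$. Its ray converges to a lower pole. By (2.5) and Lemma 2.2(4), no nonconstant descending ray emanates from a lower pole. So $\mathcal R(p)$ is the only broken ray of $p$, and (N) holds for every $\Gamma'$. By Theorem 4.1, statements 2, 3 and 4 all fail. ∎

## 5 Examples

**Example 5.1 (convex domains).** Let $\Omega$ be convex and satisfy (H). Then $\mathcal C$ consists of one lower pole $p$ and one upper pole $q$. The ray of $p$ crosses $\Omega$ and meets the boundary transversally at a point $p^*$. It then follows the flow $\gamma'=b_\tau$, along which

$$(b\cdot n)'=b_\tau\cdot Dn\,b_\tau\ge0.$$

So it keeps pressing and converges to $q$. The ray of $q$ behaves symmetrically, landing at a point $q^*$. Thus $(\Omega,b)$ is regular.

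Condition 1 of Theorem 4.2 says that $\Gamma$ contains a pole, or meets both the gradient line from $p^*$ to $q$ and the gradient line from $q^*$ to $p$. For a noncircular ellipse with neither axis parallel to $b$, these are two arcs of positive length. For a ball they reduce to the poles.

**Example 5.2 (planar domains).** Let $d=2$ and assume (H). The domain may be nonconvex or multiply connected. Say that it is *in general position* if there are finitely many boundary points at which $n$ is parallel or orthogonal to $b$, and no two of them lie on a line parallel to $b$.

Each interior segment of the ray of a pole starts at one of these points, so it ends transversally at a noncritical point. The ray then slides and presses until it reaches a point with $b\cdot n=0$ or converges to a critical point. In the second case the limit is a pole, since a nondegenerate critical point on a curve is an extremum. The height is strictly monotone along the ray, so there are finitely many such pieces. Hence $(\Omega,b)$ is regular.

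In the ball, the exponential rate can be computed.

**Theorem 5.1.** *Let $\Omega$ be the unit ball, $b=e_d$, $x=(x',x_d)$ and $r=|x'|$. Suppose that $r_0=\inf_\Gamma r>0$. Then*

$$\lim_{M\to\infty}\frac\nu M\log T_\Gamma(M)=H:=1-\sqrt{1-r_0^2}.$$

*Proof.* Fix a small $\delta>0$. At $p=-e_d$ take the well

$$V=\{x_d<-1+H-\delta\},\qquad H_0=H-2\delta.$$

It is closed by Lemma 2.2(1), and $\overline V\cap\overline\Gamma=\emptyset$. Also $\nu\beta\to H$ as $\delta\to0$.

*Lower bound.* Let $r_1=\max_{\overline V}r<r_0$. Choose $\varepsilon>0$ such that $3\varepsilon<\min\{r_1^2,r_0^2-r_1^2\}$ and $\{x\in\partial\Omega:x_d<0,\ r^2\le3\varepsilon\}\subset V_0$. Put

$$\Sigma=\{x\in\partial\Omega:x_d>0,\ r^2\le\varepsilon/2\},$$

$$\psi_1=r_1^2+\varepsilon(x_d+2)-r^2,\qquad\psi_2=\varepsilon(2-x_d)-r^2.$$

Both sets $\{\psi_i\ge0\}$ miss $\overline\Gamma$. Consider a trajectory with $f=0$, $u_0=M$ and $T\le e^{\beta(M-1)}$. Let $[0,t_*]$ be the largest interval on which $u\ge0$ on $\Sigma$. We argue on this interval.

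For large $C_1$, the function $z_1=-C_1/\psi_1$ satisfies

$$\mathcal N[z_1]\le(-\varepsilon C_1^2+CC_1)\psi_1^{-3}<0\quad\text{on }\{\psi_1>0\}.$$

On the boundary outside $\Sigma$, we have $\partial_n\psi_1=\varepsilon x_d-2r^2\le0$, and so $\partial_nz_1\le0$. No contact occurs on $\Sigma$, where $z_1<0\le u$. Hence $u\ge-C_2:=-C_1/\varepsilon$ on $\{r\le r_1\}$. Lemma 4.2 with (4.1) gives $u\ge M-2$ on $V_0$ for large $M$.

On $\{\psi_2>0\}$ take $z_2=e^{\lambda\psi_2}-C_2-2$. For a large $\lambda$ independent of $M$,

$$\mathcal N[z_2]=\lambda e^{\lambda\psi_2}\big(-\varepsilon z_2-\nu\Delta\psi_2-\nu\lambda|\nabla\psi_2|^2\big)<0,$$

and $z_2\ge1$ on $\Sigma$. We have $z_2<u$ where $\psi_2=0$, and $\partial_nz_2\le0$ on the upper hemisphere. For large $M$, we also have $z_2<M-2\le u$ initially and on the part of the lower hemisphere where $\psi_2\geq0$.

So $u\ge1$ on $\Sigma\times[0,t_*]$, which forces $t_*=T$. Therefore $u(p,T)\ge M-2>w_d$, and $T_\Gamma(M)\ge e^{\beta(M-1)}$.

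*Upper bound.* By the symmetry $(u,x_d,w_d)\mapsto(-u,-x_d,-w_d)$, we may assume that there is $x^0\in\Gamma$ with $x^0_d<-1+H+\delta<0$. Take $\chi$ with $\chi(x^0)>0$. Let $K=\Omega\cap B_\varrho(x^0)$, and let $K^*$ be its reflection in $\{x_d=0\}$. Choose $\varrho\le\delta$ so small that the descending rays from $\overline{K^*}$ press on $\{\chi>0\}$.

Let $k\ge0$, $\mu=e^{-kh/\nu}$ and $\Theta=e^{(H+2\delta)k/\nu}$. For $x\in\Omega$, $y\in K$ and $s\in[0,1]$,

$$\mu(x)\le\Theta\,\mu(sx+(1-s)y),\qquad\mu(x)\le\Theta\inf_K\mu.$$

Multiply the inequality

$$w(x)^2\le2w(y)^2+8\int_0^1|\nabla w(sx+(1-s)y)|^2ds$$

by $\mu(x)$ and integrate over $\Omega\times K$. In the last term, change variables in $x$ if $s\ge\frac12$, and in $y$ otherwise. This gives

$$\int_\Omega w^2\mu\le C\Theta\Big(\int_\Omega|\nabla w|^2\mu+\inf_K\mu\int_Kw^2\Big).\tag{5.1}$$

By Friedrichs' inequality on $K$, (3.3) holds with $\lambda=c/\Theta$. By the reflection of (5.1), the mirror of (3.3) holds with $\lambda=c/\Theta$ for functions that vanish on $K^*$. With this $\lambda$ and $R=1$, Lemma 3.4 improves a bound $u\le k+1$ to $u\le k+\frac12$ in time $C(1+k)\Theta$.

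First use a large positive set point. Then $u\ge-M$ at all times, and Lemma 3.1, applied on each interval $[t-1,t]$, gives $u\ge0$ on $K^*$ for $t\ge1$. At most $2M$ mirror improvement steps give $u\ge-1$ at a time $T_1\le e^{(H+3\delta)M/\nu}$, for large $M$.

Now switch to $a=w_d$. Put $N=(H+4\delta)M/(\nu\beta)\ge M$, so that $T_1+1\le e^{\beta N}$. Lemma 3.3 gives $u\le N+2$ on $V_0\times[0,T_1+1]$. Lemma 3.2 then gives $u(T_1+1)\le N+C$. Further improvement steps, of total duration at most $e^{(H+3\delta)N/\nu}$, give $|u|\le|w_d|+1$. From there, $w_d$ is reached in a bounded time by Remark 3.1.

Since $N/M\to1$ as $\delta\to0$, the two bounds give the theorem. ∎

## 6 Concluding Remarks

Under (H), global control of the viscous Burgers' equation with insulated walls is governed by the rays issued from finitely many poles. If they press against the actuator, all states are controlled in one fixed time, and this persists under small forces. If the broken rays of one pole miss its closure, the minimal time is exponential, and an arbitrarily small force can make global stabilization impossible.

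Conditions (G) and (N) are not complementary in full generality. Our results do not decide the cases in which the ray of a pole meets $\overline\Gamma$ only at the edge of $\Gamma$, only by grazing, or only through a continuation past a critical point. Theorem 4.2 removes these cases for regular pairs $(\Omega,b)$ and compactly supported controls. The set points $A_1,A_2$ come from a compactness argument, and we do not estimate them. Domains with corners, steady states far from constants, and finite element versions of the switched feedback are not treated.
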